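# Condition Numbers at Every Sample Size: When is GLU Better than non-GLU Structure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2026) attribute the advantage of Gated Linear Units (GLU) to a better conditioned neural tangent kernel (NTK). Their estimates concern Taylor truncations of the two-layer ReLU and ReGLU kernels on $n$ Gaussian inputs in dimension $d$. In this work, we determine the extreme eigenvalues of the untruncated kernels, including leading constants. For polynomial $n$, the result covers ReGLU, GEGLU and SwiGLU. For ReGLU it extends to all $n\le e^{o(d^2)}$. Building on these formulas, we find a sharp threshold: in a wide network, ReGLU is better conditioned than ReLU when $n^{2/d}$ is below $2d/(\pi e)$, and worse conditioned above it. Finally, we treat the random NTK of a finite network, including networks with far fewer neurons than samples.

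## 1. Introduction

Multiplicative gates are now standard in the feed-forward blocks of language models, in the form of Gated Linear Units (Dauphin et al., 2017; Shazeer, 2020):
$$\mathrm{GLU}_\phi(x)=(Px)\odot\phi(Wx).$$
Lyu et al. (2026) proposed a spectral explanation for their success. They compare the NTK matrix $K$ of a two-layer ReLU network of width $m$ with the matrix $\tilde K$ of its gated version, on $n>d+1$ Gaussian inputs. According to their main theorem, the gate divides the largest eigenvalue by a factor of order $d$ and does not decrease the smallest one. The condition number $\kappa$ then improves by a factor of order $d$.

That analysis drops the higher Taylor terms of both kernels and replaces every squared input norm by $d$. Neither step comes with a spectral error bound, and both change the answer when $n$ is large. This leaves two questions about the *gain*
$$\Gamma=\kappa(K)/\kappa(\tilde K).$$
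*(1) What is its value for the true kernels? (2) For which sample sizes does it exceed one?*

For wide ReLU networks, we show that **(1) the gain has order $d$, with an explicit constant, up to exponentially many samples; (2) it then decays, and crosses one at $n^{2/d}=2d/(\pi e)$.**

The main difficulty is the smallest eigenvalue. To our knowledge, even without a gate its leading constant was known only for polynomial $n$ (Montanari & Zhong, 2022). For general $n$, the upper and lower bounds of Karhadkar et al. (2024), stated for spherical data, differ by a factor of order $n^{2/(d-1)}(\log n/\log d)^3$. App. A discusses earlier work further.

Our contributions are as follows:

- We find the largest eigenvalues of the exact kernels for every $n>d$, and the smallest eigenvalues for every polynomial $n$, for a class of activations containing ReLU, GELU and Swish.
- For ReLU and ReGLU, we find the smallest eigenvalues up to a factor $1+o(1)$ for all super-polynomial $n\le e^{o(d^2)}$. We also prove the threshold, with no upper restriction on $n$.
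- We extend the formulas to the empirical NTK. For $d^2\le n\le e^{o(d)}$, the smallest width covered is optimal up to logarithmic factors.

## 2. Preliminary

All limits are taken as $d\to\infty$. We write $a\sim b$ if $a/b\to1$ in probability. We write $a\asymp b$ if $a/b$ lies between two positive constants with high probability (w.h.p.). Constants may depend on the activation and on a fixed parameter $\varepsilon$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $f[G]$ is the entrywise image of a matrix $G$ under $f$.

### 2.1 GLU Variants and the NTK

Throughout, $\phi$ is Lipschitz and not affine. ReLU, GELU and Swish give ReGLU, GEGLU and SwiGLU. With $Z\sim\mathcal N(0,1)$ and the Hermite polynomials $\mathrm{He}_k$, set
$$\mu_k(r)=\mathbb E[\phi(rZ)\mathrm{He}_k(Z)]/\sqrt{k!},\qquad c_k=\mu_k(1)^2 .$$
Infinitely many $c_k$ are positive, since $\phi$ is not a polynomial. The three activations above have $c_0>0$.

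The empirical NTK of a model $z$ has entries $\langle\nabla_\theta z(x_i),\nabla_\theta z(x_j)\rangle$ (Jacot et al., 2018). In the kernel regime, the worst-case number of gradient steps scales with its condition number $\kappa=\lambda_{\max}/\lambda_{\min}$.

### 2.2 Wishart Matrices and Random Tensors

Let $X\in\mathbb R^{n\times d}$ have i.i.d. standard Gaussian entries, and put $N_k=\binom{k+d-1}{k}$. The Marchenko–Pastur law $\mathrm{MP}_\gamma$ has lowest support point $(1-\sqrt\gamma)_+^2$. We use two known results.

**(R1)** If $n/d\to\gamma\in(0,\infty)$ and $\theta\ge0$, then $\lambda_{\max}(XX^\top/d+\theta\mathbf 1\mathbf 1^\top/n)$ tends to $\theta+\theta/(\theta-\gamma)$ when $\theta>\gamma+\sqrt\gamma$, and to $(1+\sqrt\gamma)^2$ otherwise (Benaych-Georges & Nadakuditi, 2011, Thm. 2.1).

**(R2)** Fix $k\ge1$, and define $(T_k)_{ij}=k!\,d^{-k}\sum_{|I|=k}\prod_{a\in I}X_{ia}X_{ja}$, where $I$ ranges over subsets of $\{1,\dots,d\}$. If $n/N_k\to\gamma\in(0,\infty)$, the spectral distribution of $T_k$ tends to $\mathrm{MP}_\gamma$ (Bryson et al., 2021, Thm. 1.5). If $\gamma<1$, then $\lambda_{\min}(T_k-\operatorname{diag}T_k)\to\gamma-2\sqrt\gamma$ (Kogan et al., 2024, Thm. 1.2(2a), rescaled).

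### 2.3 Spherical Harmonics

Let $Q_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S^{d-1}$, normalized by $Q_j(1)=1$. The following facts are classical (Dai & Xu, 2013). We have $|Q_j|\le1$ on $[-1,1]$, and
$$(1-\rho^2)Q_j''-(d-1)\rho Q_j'+(d-1)\omega_jQ_j=0,\qquad \omega_j:=\frac{j(j+d-2)}{d-1}.\tag{1}$$
The harmonics of degree $j$ have dimension $B_j=N_j-N_{j-2}$. This is increasing in $j$, and $B_j\ge\frac{d-1}{j+d-1}N_j$. Under the uniform probability measure, $B_jQ_j(u^\top v)$ is the kernel of the orthogonal projection onto these harmonics.

## 3. Optimization in Kernel Regime: The Exact Gain from Gating

### 3.1 Extreme Eigenvalues and the Threshold

**Problem setup.** As in Lyu et al. (2026), the two models are
$$z(x)=V\phi(Wx),\qquad \tilde z(x)=V[(Px)\odot\phi(Wx)].$$
All weights are independent centered Gaussians. The entries of $W,P\in\mathbb R^{m\times d}$ have variance $1/d$, and those of $V\in\mathbb R^{1\times m}$ have variance $1/m$. The inputs $x_i$ are the rows of $X$. We let $n>d$ and $m\to\infty$ depend on $d$ arbitrarily.

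**Deriving the NTK matrix.** For $w\sim\mathcal N(0,I/d)$, put $\Phi_{ij}=\mathbb E[\phi(w^\top x_i)\phi(w^\top x_j)]$, and define $\Phi'_{ij}$ in the same way from $\phi'$. Averaging the empirical NTKs over the weights gives exactly
$$K_{ij}=m\Phi_{ij}+\Phi'_{ij}\,x_i^\top x_j,\qquad \tilde K_{ij}=\big[(m+d)\Phi_{ij}+\Phi'_{ij}\,x_i^\top x_j\big]\frac{x_i^\top x_j}{d}.\tag{2}$$

Our formulas use the coefficients
$$a_k=(m+kd)c_k,\qquad \tilde a_k=(m+kd)c_{k-1},\qquad c_{-1}=0 .$$
For large $n$ they also use an effective degree $\omega$, a squared radius $s_*\in(0,1)$, and a tail function $A$:
$$L=\min\{k:N_k\ge n\},\qquad \omega=\omega_L,\qquad s_*e^{1-s_*}=n^{-2/d},$$
$$A(t)=\frac1{\sqrt{2\pi^3}}\Big(\frac{m}{3t^{3/2}}+\frac{d}{t^{1/2}}\Big).$$

**Theorem 3.1 (Extreme eigenvalues).** *Suppose $c_0>0$.*

*1) For every $n>d$, with $\gamma=n/d$,*
$$\lambda_{\max}(K)\sim c_0mn,\qquad \lambda_{\max}(\tilde K)\sim\Psi+\sum_{k\ge2}\tilde a_k\asymp\frac{(m+d)n}{d},$$
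*where*
$$\Psi=\begin{cases}\tilde a_2\gamma+\dfrac{\tilde a_1\tilde a_2}{\tilde a_2-\tilde a_1},&\tilde a_2>\tilde a_1(1+\gamma^{-1/2}),\\[2mm] \tilde a_1(1+\sqrt\gamma)^2,&\text{otherwise.}\end{cases}$$

*2) If $\log n=O(\log d)$, then*
$$\lambda_{\min}(K)\sim\sum_ka_k\big(1-\sqrt{n/N_k}\big)_+^2,\qquad \lambda_{\min}(\tilde K)\sim\sum_k\tilde a_k\big(1-\sqrt{n/N_k}\big)_+^2 .$$

*3) If $\phi$ is ReLU, $\log n/\log d\to\infty$ and $\log n=o(d^2)$, then*
$$\lambda_{\min}(K)\sim s_*A(\omega),\qquad \lambda_{\min}(\tilde K)\sim s_*^2A(\omega).$$

Put $\bar d=md/(m+2d)$, so that $\bar d\sim d$ when $m\gg d$.

**Theorem 3.2 (Gain and threshold).**

*1) In the setting of Thm. 3.1(2), $\Gamma\asymp\bar d$.*

*2) In the setting of Thm. 3.1(3), $\Gamma\sim\frac2\pi\,\bar d\,s_*$.*

*3) Let $\phi$ be ReLU, let $n>d$ be arbitrary, and fix $\varepsilon\in(0,1)$. Then w.h.p.*
$$\kappa(\tilde K)<\kappa(K)\ \text{ if }\ n^{2/d}\le(1-\varepsilon)\frac{2\bar d}{\pi e},\qquad \kappa(\tilde K)>\kappa(K)\ \text{ if }\ n^{2/d}\ge(1+\varepsilon)\frac{2\bar d}{\pi e}.$$

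### 3.2 Proof Sketch of Theorem 3.1

Complete proofs of both theorems are in App. B.

**1) Rewriting the NTK matrix.** Each kernel is a series in the Hadamard powers $G^{\odot k}$ of the cosine matrix $G$, with diagonal weights that depend on the input norms. Degrees at most two, together with the diagonal, determine the largest eigenvalue. For polynomial $n$, the smallest eigenvalue follows from (R2) and a trace argument.

**2) Going beyond polynomial sample sizes.** Now the relevant degree diverges. We show that $\rho^k$ is concentrated on harmonics with $\omega_j\approx k$. By a dimension count, the powers below $\omega$ can be projected out. This gives the upper bound.

For the lower bound, we extract from each power above $\omega$ a kernel that has small operator norm and decays pointwise. Its matrix is close to the identity, except on clusters of nearly parallel inputs. We separate these clusters with interpolating polynomials. The resulting loss is no worse than the one already caused by the shortest input.

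### 3.3 Explicit Constants

For ReLU and $m\ge n$, the theorems give the following leading terms.

| Sample size | $\kappa(K)$ | $\kappa(\tilde K)$ | $\Gamma$ |
|---|---|---|---|
| $d\ll n\ll d^2$ | $\frac{2n}{\pi-2}$ | $\frac{\pi n}{2(\pi-1)d}$ | $\approx2.39\,d$ |
| $d^2\ll n\ll d^3$ | $\frac{2n}{\pi-3}$ | $\frac{\pi n}{(\pi-2)d}$ | $\approx5.13\,d$ |
| $d^3\ll n\ll d^4$ | $\frac{2n}{\pi-3}$ | $\frac{\pi n}{(\pi-3)d}$ | $\frac2\pi d$ |
| $\log d\ll\log n\ll d^2$ | $3(\frac\pi2)^{1/2}\frac{n\omega^{3/2}}{s_*}$ | $3(\frac\pi2)^{3/2}\frac{n\omega^{3/2}}{d\,s_*^2}$ | $\frac2\pi d\,s_*$ |

Our results also show where the estimates of Lyu et al. (2026) apply to the exact kernels.

- For $m\gtrsim d$, the largest eigenvalues have orders $mn$ and $mn/d$, as in their appendix. The orders printed in their informal main theorem are too small by a factor $d$.
- Their formulas for the smallest eigenvalue are asymptotically correct for ReLU when $n\ll d^2$ and for ReGLU when $n\ll d^3$, but not beyond.
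- The inequality $\lambda_{\min}(\tilde K)\ge\lambda_{\min}(K)$ is reversed once $n$ is exponential in $d$.

### 3.4 An Intuitive View: GLU Raises Every Degree by One

The gate multiplies the kernel by a cosine and by two input norms. The cosine moves the constant term, whose eigenvalue is $c_0mn$, to degree one, where it is spread over $d$ directions. This produces the factor $d$. An activation such as $\tanh$ has no constant term, and Props. B.2 and B.3 then give only $\Gamma\asymp1$ for polynomial $n$.

The norms work against the gate, because the shortest input contributes $s_*^2$ in place of $s_*$. The threshold is the point where the two effects cancel.

## 4. Finite Width: From the Expected NTK to the Empirical NTK

Let $M$ be either $K$ or $\tilde K$, and let $\hat M$ be the corresponding empirical NTK at initialization.

**Theorem 4.1.** *Assume the setting of Thm. 3.1(2) or Thm. 3.1(3).*

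*1) If $m\ge n^{1+10/d}\log^5n$, then $\lambda_i(\hat M)\sim\lambda_i(M)$ uniformly in $i$.*

*2) If $\log n=o(d)$ and $(d+n/d)\log^4n\le m=o(n)$, then $\lambda_{\max}(\hat M)\sim\lambda_{\max}(M)$, while $\lambda_{\min}(\hat M)$ is given by Thm. 3.1 with $m$ replaced by $0$. In particular, the gain of the empirical kernels has order $d$.*

The proof is in App. C. In case 2, the output layer has too few parameters to affect the leading term of the smallest eigenvalue. Since $\hat M$ is singular when $m(2d+1)<n$, the term $n/d$ in the width condition is necessary.

## 5. Conclusion

We determined how much gating improves the NTK condition number of a two-layer network on Gaussian data. The factor $d$ predicted by Lyu et al. (2026) holds for the exact kernels of all three common GLU variants at every polynomial sample size. For ReGLU the advantage ends at an explicit threshold, far beyond practical sample sizes. We have not determined the leading constant of $\lambda_{\min}$ for smooth activations at super-polynomial $n$, for $\log n\gtrsim d^2$, or for widths between the two ranges of Thm. 4.1.

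## References

- Benaych-Georges, F. and Nadakuditi, R. R. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
- Bryson, J., Vershynin, R., and Zhao, H. Marchenko–Pastur law with relaxed independence conditions. *Random Matrices Theory Appl.*, 2021. arXiv:1912.12724.
- Cho, Y. and Saul, L. Kernel methods for deep learning. *NeurIPS*, 2009.
- Dai, F. and Xu, Y. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks. *NeurIPS*, 2016.
- Dauphin, Y., Fan, A., Auli, M., and Grangier, D. Language modeling with gated convolutional networks. *ICML*, 2017.
- El Karoui, N. The spectrum of kernel random matrices. *Ann. Statist.*, 2010.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
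- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel. *NeurIPS*, 2018.
- Karhadkar, K., Murray, M., and Montúfar, G. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. *NeurIPS*, 2024.
- Kaushik, C., Romberg, J., and Muthukumar, V. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892, 2025.
- Kogan, D., Nandy, S., and Huang, J. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515, 2024.
- Lu, Y. M. and Yau, H.-T. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308, 2022.
- Lyu, X., Xu, Q., Yang, Z., Wen, P., and Huang, Q. The devil is in the condition numbers: Why is GLU better than non-GLU structure? arXiv:2605.20749, 2026.
- Misiakiewicz, T. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.
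- Montanari, A. and Zhong, Y. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.
- Murray, M., Jin, H., Bowman, B., and Montúfar, G. Characterizing the spectrum of the NTK via a power series expansion. *ICLR*, 2023.
- Nguyen, Q., Mondelli, M., and Montúfar, G. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.
- Pandit, P., Wang, Z., and Zhu, Y. Universality of kernel random matrices and kernel regression in the quadratic regime. *JMLR*, 2025.
- Queiruga, A. F. Divine benevolence is an $x^2$: GLUs scale asymptotically faster than MLPs. arXiv:2602.14495, 2026.
- Rudelson, M. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.
- Shazeer, N. GLU variants improve Transformer. arXiv:2002.05202, 2020.
- Tropp, J. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

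# Appendix

## A. Related Works

### A.1 GLU and its Variants

GLU is due to Dauphin et al. (2017), and the variants studied here to Shazeer (2020). Queiruga (2026) compares gated and non-gated networks through approximation rates. The closest work is Lyu et al. (2026). The model, the kernels (2), the view of gating as a Hadamard product, and the predicted factor $d$ all come from that paper.

### A.2 Neural Tangent Kernel

Hermite series for neural kernels appear in Daniely et al. (2016) and Murray et al. (2023). Nguyen et al. (2021) bound the smallest eigenvalue through a single Hadamard power. Montanari & Zhong (2022) find its limit for the hidden-layer kernel on the sphere, for polynomial $n$ away from the scales $d^k$ with $k\ge2$. App. C adapts their method of whitening the kernel and summing over neurons. Karhadkar et al. (2024) use spherical harmonics and data separation to bound it in every dimension $d\ge3$.

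### A.3 Random Matrix Theory

Prop. B.2 follows the linearization argument of El Karoui (2010). The principle that high harmonics act as a multiple of the identity is from Ghorbani et al. (2021). Limiting spectra at $n\asymp d^k$ were obtained by Lu & Yau (2022), Misiakiewicz (2022) and, for $k=2$, Pandit et al. (2025). The difficult input to Thm. 3.1(2) is the edge result of Kogan et al. (2024).

Kaushik et al. (2025) treat kernel matrices by decoupling, the matrix Khintchine inequality and polar coordinates. Lem. B.7 is a variant of their bound. The asymptotic results in these works concern polynomial $n$. Our main technical addition is the argument of Secs. B.4 and B.5, which removes that restriction.

## B. Determining the NTK Condition Number

Write $s_i=r_i^2=\|x_i\|^2/d$, $u_i=x_i/\|x_i\|$, $\rho_{ij}=u_i^\top u_j$ and $G=(\rho_{ij})$. Put $S=\operatorname{diag}(s_i)$ and $s_{\min}=\min_i s_i$.

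We use the following standard Gaussian facts. The radii are independent of the directions, $\mathbb P(|r_i-1|>t)\le2e^{-cdt^2}$, and $\|X\|\le3\sqrt n$ w.h.p. In particular, $\max_i|r_i-1|\to0$ when $\log n=o(d)$. We also use the Schur product theorem, which says that Hadamard multiplication by a positive semidefinite matrix preserves the order $\succeq$.

All claims concern convergence in probability, so we may pass to subsequences. We allow any $m\ge0$ in (2), except in the proofs of Thm. 3.1(1) and Thm. 3.2.

### B.1 Derivation of the NTK Matrix

We treat both kernels together. For $M=K$, set $\nu_k=\mu_k$. For $M=\tilde K$, set $\nu_0=0$ and $\nu_k(r)=r\mu_{k-1}(r)$. Then $b_k:=(m+kd)\nu_k(1)^2$ equals $a_k$ or $\tilde a_k$, respectively.

**Proposition B.1.** *With $D_k=\operatorname{diag}(\nu_k(r_i))$,*
$$M=\sum_{k\ge0}M_k,\qquad M_k=(m+kd)\,D_kG^{\odot k}D_k\succeq0 .$$
*The functions $\nu_k$, $\sum_k\nu_k^2$ and $\sum_kk\nu_k^2$ are continuous on $(0,\infty)$, and $\sum_k(1+k)\nu_k(r)^2\le C(1+r)^4$.*

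*Proof.* Gaussian integration by parts shows that the normalized Hermite coefficient of $r\phi'(r\,\cdot)$ of degree $k-1$ is $\sqrt k\,\mu_k(r)$. Mehler's formula therefore gives
$$\Phi_{ij}=\sum_k\mu_k(r_i)\mu_k(r_j)\rho_{ij}^k,\qquad \Phi'_{ij}\,x_i^\top x_j=d\sum_kk\,\mu_k(r_i)\mu_k(r_j)\rho_{ij}^k .$$
Substituting in (2) gives the series. The other claims follow from the identities $\sum_k\mu_k(r)^2=\mathbb E\phi(rZ)^2$ and $\sum_kk\mu_k(r)^2=r^2\mathbb E\phi'(rZ)^2$, since $\phi'$ is bounded and the density of $rZ$ varies continuously with $r$. ∎

### B.2 Estimating the Largest Eigenvalue

**Proposition B.2.** *For every $n>d$,*
$$\Big\|M-M_0-\frac{b_1}{d}XX^\top-\frac{b_2}{d}\mathbf 1\mathbf 1^\top-\Big(\sum_{k\ge2}b_k\Big)I\Big\|=o_P\Big(\frac{(m+d)n}{d}\Big).$$

*Proof.* **1) Degree one.** We have $D_1GD_1=X'X'^\top/d$, where $X'$ has rows $(\nu_1(r_i)/r_i)x_i$. Consider $X'-\nu_1(1)X$. Its rows with $|r_i-1|\le d^{-1/4}$ form a matrix of norm $o(1)\|X\|$. The expected squared Frobenius norm of the other rows is at most
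$$Cnd\,\mathbb E\big[(1+r_1)^4;\ |r_1-1|>d^{-1/4}\big]=o(n).$$
Thus $\|X'-\nu_1(1)X\|=o_P(\sqrt n)$, and $M_1$ may be replaced by $b_1XX^\top/d$.

**2) Degree two.** Write $\rho^2=\frac1d+\frac{d-1}{d}Q_2(\rho)$. Since $\|D_2\mathbf 1-\nu_2(1)\mathbf 1\|=o_P(\sqrt n)$, the constant term contributes $b_2\mathbf 1\mathbf 1^\top/d$ up to the allowed error.

Let $\Delta$ be the off-diagonal part of $D_2Q_2[G]D_2$, and expand $\mathbb E\operatorname{tr}\Delta^4$ over closed walks. A walk on four distinct indices contributes $O(B_2^{-3})=O(d^{-6})$. Each of the at most $2n^3$ other walks contributes $O(\mathbb EQ_2(\rho_{12})^4)=O(d^{-4})$, by Hölder's inequality. Hence $\|\Delta\|=o_P(n/d)$.

**3) Higher degrees.** The off-diagonal entries of $\sum_{k\ge3}M_k$ are bounded by $C(m+d)(1+r_i)^2(1+r_j)^2|\rho_{ij}|^3$. Their Frobenius norm is $O_P((m+d)nd^{-3/2})$.

**4) The diagonal.** Put $g(r)=\sum_{k\ge2}(m+kd)\nu_k(r)^2$. The remaining diagonal error is at most $\max_i(|g(r_i)-g(1)|+g(r_i)/d)$. If $n\le d^2$, this is $o_P(m+d)$ by continuity. If $n>d^2$, it is $O_P((m+d)\log^2n)$, and $\log^2n=o(n/d)$. ∎

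*Proof of Thm. 3.1(1).* For $K$, we have $\|M_0\|=m\sum_i\mu_0(r_i)^2\sim c_0mn$. The other terms have norm $O_P((m+d)n/d)=o_P(mn)$.

For $\tilde K$, we have $M_0=0$ and $\tilde a_1\asymp m+d$. Pass to a subsequence along which $\tilde a_2/\tilde a_1$ converges and $\gamma$ converges in $[1,\infty]$. If the limit of $\gamma$ is finite, apply (R1) with $\theta=\lim\gamma\tilde a_2/\tilde a_1$. The two expressions for $\Psi$ agree at the transition, so this gives the claim.

If $\gamma\to\infty$, then $\|[X,\mathbf 1]^\top[X,\mathbf 1]/n-I\|\to0$. Therefore $\lambda_{\max}(\tilde K)\sim\gamma\max(\tilde a_1,\tilde a_2)$, which is also the leading term of the stated formula. ∎

### B.3 Estimating the Smallest Eigenvalue: Polynomial Sample Sizes

The case $j=0$ of the next statement is Thm. 3.1(2).

**Proposition B.3.** *If $\log n=O(\log d)$ and $0\le j=o(n)$, then*
$$\lambda_{n-j}(M)\sim\sum_kb_k\big(1-\sqrt{n/N_k}\big)_+^2\asymp m+d .$$

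*Proof.* Along a subsequence, there is a fixed $\ell\ge1$ with $N_{\ell-1}=o(n)$ and $n/N_\ell\to\gamma\in[0,\infty)$. Put $e_\gamma=(1-\sqrt\gamma)_+^2$. The sum in the statement equals $b_\ell e_\gamma+\sum_{k>\ell}b_k+o(m+d)$. It has order $m+d$, since infinitely many $c_k$ are positive.

**1) Reduction to tensors.** Deleting the coordinates of $x_i^{\otimes k}$ that have a repeated index gives $(XX^\top/d)^{\odot k}\succeq T_k$. Hence
$$M_k\succeq M_k':=(m+kd)\Lambda_kT_k\Lambda_k,\qquad \Lambda_k=\operatorname{diag}\big(\nu_k(r_i)r_i^{-k}\big).$$
For fixed $k$, we have $\|\Lambda_k-\nu_k(1)I\|\to0$. Also
$$s_i^k\big(1-k^2\|x_i\|_\infty^2/\|x_i\|^2\big)\le(T_k)_{ii}\le s_i^k,$$
so $\|\operatorname{diag}T_k-I\|\to0$.

If $n/N_k\to0$, enlarge the sample to size $\lfloor\varepsilon N_k\rfloor$, apply (R2) and interlacing, and let $\varepsilon\to0$. This gives $\lambda_{\min}(T_k)\ge1-o_P(1)$. Since $\operatorname{tr}T_k\sim n$, the spectral distribution then concentrates at $1$.

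Together with (R2), this yields two facts for every $\gamma\ge0$:

- $\lambda_{\min}(M'_\ell)\ge b_\ell e_\gamma-o_P(m+d)$.
- For each $\varepsilon>0$, w.h.p. a fixed positive fraction of the eigenvalues of $M'_\ell$ lie below $b_\ell e_\gamma+\varepsilon(m+d)$.

**2) Summing the degrees.** Let $\tau=\lambda_{\min}(\sum_{k>\ell}M_k)$. Applying step 1 to any finite number of terms bounds $\tau$ from below, and a diagonal entry bounds it from above. Thus $\tau=\sum_{k>\ell}b_k+o_P(m+d)$. We can now write
$$M=\sum_{k<\ell}M_k+M'_\ell+\tau I+E,\qquad E\succeq0 .$$
This proves the lower bound.

Comparing diagonals gives $\operatorname{tr}E=o_P(n(m+d))$, so only $o_P(n)$ eigenvalues of $E$ exceed $\varepsilon(m+d)$. The first sum has rank $O(N_{\ell-1})=o(n)$. By Weyl's inequality, a positive fraction of the eigenvalues of $M$ lie below $b_\ell e_\gamma+\tau+2\varepsilon(m+d)$. This proves the upper bound. ∎

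### B.4 Tools for Super-polynomial Sample Sizes

We first locate the shortest input and the harmonic degree of a monomial.

**Lemma B.4.** *We have $s_{\min}\sim s_*$ and $n^{-2/d}/e\le s_*\le n^{-2/d}$.*

*Proof.* Put $\psi(x)=xe^{1-x}$. For $0<x\le1$,
$$c\,d^{-1/2}\psi(x)^{d/2}\le\mathbb P(s_1\le x)\le\psi(x)^{d/2}.\tag{3}$$
The upper bound is Chernoff's. For the lower bound, replace $e^{-dy/2}$ by $e^{-dx/2}$ in the Gamma density on $[0,x]$ and use Stirling's formula.

Now $\psi(s_*)^{d/2}=1/n$, and $\psi((1-\varepsilon)x)\le e^{-\varepsilon^2/2}\psi(x)$ for $x\le1$. It follows that
$$n\,\mathbb P\big(s_1\le(1-\varepsilon)s_*\big)\to0,\qquad n\,\mathbb P\big(s_1\le s_*/(1-\varepsilon)\big)\to\infty .$$
If $s_*/(1-\varepsilon)>1$, the second limit uses (3) at $x=1$ and $n>d$. Independence gives $s_{\min}\sim s_*$. The bounds on $s_*$ follow from its definition. ∎

**Lemma B.5.** *For each $k$ there is a random degree $J_k\in\{0,\dots,k\}$ with $\rho^k=\mathbb EQ_{J_k}(\rho)$. It satisfies*
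$$\mathbb E\,\omega_{J_k}=k,\qquad \operatorname{Var}\omega_{J_k}=\frac{2k(k-1)}{d-1}.$$

*Proof.* The kernel $(u^\top v)^k$ is positive semidefinite, so its Gegenbauer coefficients are nonnegative. Setting $\rho=1$ shows that they sum to one. Equation (1) and its derivative give $Q_j'(1)=\omega_j$ and $Q_j''(1)=\frac{d-1}{d+1}\omega_j(\omega_j-1)$. Now differentiate the expansion once and twice at $\rho=1$. ∎

Next come two norm bounds. The first is the argument of Rudelson (1999).

**Lemma B.6.** *Let $Y_l$ be finitely many independent positive semidefinite operators whose ranges together have dimension at most $n$. Put $\lambda=\|\sum\mathbb EY_l\|$ and $b=8\log(2n)\,\mathbb E\max_l\|Y_l\|$. Then*
$$\mathbb E\Big\|\sum(Y_l-\mathbb EY_l)\Big\|\le\sqrt{b\lambda}+b,\qquad \mathbb E\Big\|\sum Y_l\Big\|\le2\lambda+2b .$$

*Proof.* Call the first expectation $\delta$. For independent signs $\epsilon_l$, the matrix Khintchine inequality (Tropp, 2015, Thm. 4.1.1) states that
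$$\mathbb E_\epsilon\Big\|\sum\epsilon_lY_l\Big\|\le\sqrt{2\log(2n)}\,\Big\|\sum Y_l^2\Big\|^{1/2}.$$
Also $\|\sum Y_l^2\|\le\max_l\|Y_l\|\,\|\sum Y_l\|$. Symmetrization and Cauchy–Schwarz give $\delta^2\le b(\lambda+\delta)$, which implies both claims. ∎

**Lemma B.7.** *Let $h:[-1,1]\to[-\beta,\beta]$ be measurable with $\mathbb Eh(\rho_{12})^2\le v$. Suppose the integral operator $\mathcal T_h$ with kernel $h(u^\top u')$ has norm at most $\theta$. Then the off-diagonal part $\Delta$ of $h[G]$ satisfies*
$$\mathbb E\|\Delta\|^2\le C\big(n^2\theta^2+nv\log n+\beta^2\log^2n\big).$$

*Proof.* For a uniformly random set $I$ of indices, $\Delta$ is four times the average of its $I\times I^c$ blocks, padded with zeros. By Jensen's inequality it suffices to bound one block.

Given $(u_i)_{i\in I}$, the columns $y_j$ of the block are i.i.d. Their second moment matrix is the Gram matrix of the functions $\psi_i=h(u_i^\top\cdot)\in L^2$, so its norm is $\|\sum_{i\in I}\psi_i\otimes\psi_i\|$. We have $\mathbb E\,\psi_i\otimes\psi_i=\mathcal T_h^2$ and $\|\psi_i\|^2\le v$. By Lem. B.6, this norm has mean at most $2n\theta^2+Cv\log n$.

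Conditioning on $u_j$ and using $e^x\le1+2x$ on $[0,1]$ gives $\mathbb Ee^{\|y_j\|^2/\beta^2}\le e^{2nv/\beta^2}$. Hence $\mathbb E\max_j\|y_j\|^2\le2nv+\beta^2\log n$. Apply Lem. B.6 to $\sum_jy_jy_j^\top$ given $(u_i)_{i\in I}$, and take expectations. ∎

Nearly parallel inputs need separate treatment. The following deterministic lemma handles them with products of Lagrange type.

**Lemma B.8.** *Let $H\succeq0$ have unit diagonal. Consider a graph on $\{1,\dots,n\}$ with neighborhoods $\mathcal N_i$ of size at most $R$, such that $|\rho_{ij}|<1$ on edges. Let $\Delta$ be $H$ with its diagonal and edge entries set to zero. For an integer $q\ge1$, put*
$$t_i=\prod_{j\in\mathcal N_i}\frac{1-\rho_{ij}^{2q}}{2},\qquad \eta=\frac{\|\Delta\|}{\min_i\sqrt{t_i}} .$$
*If $\eta<1$, then $H\odot G^{\odot qR}\succeq\frac{(1-\eta)^2}{1+\eta}\operatorname{diag}(t_i)$.*

*Proof.* Let $f_i$ be unit vectors with Gram matrix $H$. Put $y_i=u_i^{\otimes q}$, $z_i=y_i^{\otimes R}$ and
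$$g_i=\Big(\bigotimes_{j\in\mathcal N_i}\frac{y_i-\rho_{ij}^qy_j}{1-\rho_{ij}^{2q}}\Big)\otimes y_i^{\otimes(R-|\mathcal N_i|)} .$$
Then $\langle g_i,z_i\rangle=1$, $\langle g_i,z_j\rangle=0$ for $j\in\mathcal N_i$, and $\|g_i\|^2=2^{-|\mathcal N_i|}/t_i$.

Fix a nonzero $w\in\mathbb R^n$, and define
$$\Sigma=\sum_it_iw_i^2,\qquad v_i=t_iw_ig_i,\qquad \xi=\sum_iw_if_i\otimes z_i,\qquad \zeta=\sum_if_i\otimes v_i .$$
Since $1+k\le2^k$, we have $\sum_i(1+|\mathcal N_i|)\|v_i\|^2\le\Sigma$. For any vectors $v_j'$,
$$\Big|\sum_{i,j}\Delta_{ij}\langle v_i,v_j'\rangle\Big|\le\|\Delta\|\,\Sigma^{1/2}\Big(\sum_j\|v_j'\|^2\Big)^{1/2}.$$
The edge terms of $\langle\zeta,\xi\rangle$ vanish, so
$$\langle\zeta,\xi\rangle\ge\Sigma-\|\Delta\|\Sigma^{1/2}\|w\|\ge(1-\eta)\Sigma .$$
Using $|H_{ij}|\le1$ on edges,
$$\|\zeta\|^2\le\sum_i(1+|\mathcal N_i|)\|v_i\|^2+\|\Delta\|\Sigma\le(1+\eta)\Sigma .$$
Finally, $w^\top(H\odot G^{\odot qR})w=\|\xi\|^2\ge\langle\zeta,\xi\rangle^2/\|\zeta\|^2$. ∎

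We now fix the graph. Put $\chi=n^{1/(d-1)}$ and
$$(\sigma_0,R)=\begin{cases}(\chi^{-6},\,0),&\chi\le5,\\ ((5\chi)^{-2},\,\lceil\log\chi\rceil),&\chi>5,\end{cases}\qquad q=\lceil1/\sigma_0\rceil,\qquad t_*=n^{-2/(d-3)} .$$
Join $i\ne j$ when $\sigma_{ij}:=1-\rho_{ij}^2\le\sigma_0$.

The law of $\sigma_{ij}$ is $\mathrm{Beta}(\frac{d-1}2,\frac12)$. It stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$, because the density ratio is increasing. So $\mathbb P(\sigma_{ij}\le x)\le x^{(d-1)/2}$, and the edge probability $p_0$ satisfies
$$np_0\le n^{-2}\quad(\chi\le5),\qquad np_0\le5^{-(d-1)}\quad(\chi>5).\tag{4}$$

**Lemma B.9.** *W.h.p., every $i$ satisfies $|\mathcal N_i|\le R$, $t_i\ge t_*$ and $s_it_i\ge\min(s_{\min},t_*)$.*

*Proof.* An isolated vertex has $t_i=1$ and satisfies all three claims. If $\chi\le5$, then by (4) there are no edges w.h.p.

Let $\chi>5$. Given $u_i$, the variables $\sigma_{ij}$ with $j\ne i$ are i.i.d. The probability that some degree reaches $R$ is therefore at most $n(np_0)^R\le n^{1-\log5}\to0$.

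On an edge, $1-\rho_{ij}^{2q}\ge1-e^{-\sigma_{ij}/\sigma_0}\ge\sigma_{ij}/(2\sigma_0)$. Hence $t_i\ge\prod_{j\in\mathcal N_i}\sigma_{ij}/(4\sigma_0)$. With $\alpha=(d-3)/2$, stochastic domination gives
$$\delta:=\mathbb E\Big[\Big(\frac{4\sigma_0}{\sigma_{12}}\Big)^\alpha;\ \sigma_{12}\le\sigma_0\Big]\le(\alpha+1)4^\alpha\sigma_0^{\alpha+1}\le\frac dn\Big(\frac4{25}\Big)^\alpha .$$
Summing over the possible nonempty neighborhoods, for large $d$,
$$\mathbb E[t_i^{-\alpha};\ \mathcal N_i\ne\emptyset]\le(1+\delta)^{n-1}-1\le2d(4/25)^\alpha .$$
By (3), $\mathbb P(\min(s_i,1)\le x)\le(ex)^\alpha$ for all $x>0$. The radii are independent of the graph and of $t_i$, and $t_*^\alpha=1/n$. Therefore
$$\mathbb P\big(\exists i:\ \mathcal N_i\ne\emptyset,\ \min(s_i,1)\,t_i\le t_*\big)\le2d(4e/25)^\alpha\to0 .\qquad∎$$

### B.5 Estimating the Smallest Eigenvalue: Super-polynomial Sample Sizes

In this section $\phi$ is ReLU and $\log n/\log d\to\infty$. Put $\iota=1$ for $M=K$ and $\iota=2$ for $M=\tilde K$. By homogeneity,
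$$M=S^{\iota/2}FS^{\iota/2},\qquad F=\sum_kb_kG^{\odot k}.$$

Expanding the arc-cosine kernel (Cho & Saul, 2009) gives $c_1=1/4$, $c_k=0$ for odd $k\ge3$, and
$$c_{2j}=\frac{\binom{2j}{j}}{2\pi\,4^j(2j-1)^2}\sim\frac{(2j)^{-5/2}}{\sqrt{2\pi^3}}\qquad(j\to\infty).$$
Consequently, as $t\to\infty$ and uniformly in $m$ and $d$,
$$\sum_{k\ge t}b_k\sim A(t),\qquad \sum_{k\le t}k^2b_k=O(t^2A(t)).\tag{5}$$

We also need the size of $L$. From $N_{L-1}<n\le N_L\le d^L$ and $(a/b)^b\le\binom ab\le(ea/b)^b$,
$$\omega\ge L\ge\frac{\log n}{\log d}\to\infty,\qquad \frac{L+d-2}{d-1}\le\chi\le e\,\frac{L+d-1}{d-1}.\tag{6}$$
Since $N_j/N_{j-1}=1+(d-1)/j$, we also have $\min(L,d)\le1+\log_2n$. These bounds imply
$$\omega=O(\chi^2\log n),\qquad\text{and}\qquad\omega\asymp d\chi^2\ \text{ if }\chi>5.\tag{7}$$

**Proposition B.10 (Lower bound).**

*1) If $\log n=o(d^2)$, then $\lambda_{\min}(M)\ge(1-o_P(1))\,s_*^\iota A(\omega)$.*

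*2) If $\log n\ge d^{3/2}$, then w.h.p. $\lambda_{\min}(K)\ge\frac14t_*(\log n)^{-3/2}A(\omega)$.*

*Proof.* In steps 1–3 we assume $\log n=o(d^2)$. Call a sequence *negligible* if it is $O((d\chi)^{-C})$ for every fixed $C$. Both $1/n$ and $e^{-cd}$ are negligible, the latter because $\chi=e^{o(d)}$. Multiplying by a fixed power of $\log n$ or $1/t_*$ preserves negligibility.

**1) A localized kernel of high degree.** Fix $\varepsilon\in(0,\frac12)$, and put
$$j_+=\lceil(1+\varepsilon)L\rceil,\qquad k_0=\lceil(1+\varepsilon)^3\omega\rceil,\qquad p=\lceil\varepsilon\omega\rceil .$$
If $j<j_+$, then $\omega_j\le k_0/(1+\varepsilon)$. By Lem. B.5 and Chebyshev's inequality, $\vartheta:=\mathbb P(J_{k_0}\ge j_+)=1-O(1/d)$. Define
$$Q(\rho)=\mathbb E[Q_{J_{k_0}}(\rho)\mid J_{k_0}\ge j_+],\qquad h(\rho)=\rho^pQ(\rho),\qquad H=h[G].$$
By the Schur product theorem, $H\succeq0$ and $G^{\odot(k_0+p)}\succeq\vartheta H$. The diagonal of $H$ equals one.

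By Sec. 2.3, both $\|\mathcal T_Q\|$ and $\mathbb EQ(\rho_{12})^2$ are at most $1/B_{j_+}$. Both bounds pass to $h$. For the second moment, this holds because $|h|\le|Q|$. For the operator norm, let $u_I$ range over the coordinates of $u^{\otimes p}$, so that $\sum_Iu_I^2=1$. Then
$$0\le\langle g,\mathcal T_hg\rangle=\sum_I\langle gu_I,\mathcal T_Q(gu_I)\rangle\le\|\mathcal T_Q\|\,\|g\|^2 .$$

**2) The entries outside the graph.** The matrix $\Delta$ of Lem. B.8 comes from the kernel $h(\rho)\mathbf 1\{1-\rho^2>\sigma_0\}$. By the Schur test, this truncation changes the operator by at most $p_0$ in norm. Thus Lem. B.7 applies with
$$\theta=B_{j_+}^{-1}+p_0,\qquad v=B_{j_+}^{-1},\qquad\beta=(1-\sigma_0)^{p/2}.$$
By (4), $np_0$ is negligible. We check the same for $n/B_{j_+}$ and $\beta$.

Since $j_+\le2L$, (6) gives
$$\frac n{B_{j_+}}\le2\chi\frac{N_L}{N_{j_+}}\le2\chi\Big(1+\frac{d-1}{2L}\Big)^{-\varepsilon L}.$$
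The last factor is decreasing in $L$. If $L\ge d$, it is at most $e^{-cd}$. If $L<d$, then $\chi\le2e$ and the factor is at most $(\sqrt d/2)^{-\varepsilon\min(L,\sqrt d)}$. Both bounds are negligible, since $L\to\infty$.

For $\beta$ there are three cases.

- If $\chi>5$, then $p\sigma_0\ge cd$ by (7), so $\beta\le e^{-cd/2}$.
- If $\chi\le5$ and $\log n\ge\sqrt d$, then $\sigma_0\ge5^{-6}$ and $p\ge\varepsilon\sqrt d/\log d$. So $\beta\le e^{-c\sqrt d/\log d}$.
- If $\log n<\sqrt d$, then $1-\sigma_0\le6\log\chi\le7/\sqrt d$. So $\beta\le(7/\sqrt d)^{p/2}$, where $p\to\infty$.

In each case $\beta$ is negligible. Hence $\mathbb E\|\Delta\|^2$ is negligible, and $\|\Delta\|/\sqrt{t_*}\to0$ in probability.

**3) Summing the degrees.** Lems. B.8 and B.9 now give
$$G^{\odot k}\succeq(1-o_P(1))\operatorname{diag}(t_i)\tag{8}$$
for $k=k_1:=k_0+p+qR$. Hadamard multiplication by $G$ fixes the right side, so (8) holds for all $k\ge k_1$ with the same error.

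Either $R=0$, or $qR=O(\chi^2\log\chi)=o(\omega)$ by (7). Thus $k_1\le(1+9\varepsilon)\omega$ for large $d$. By (5) and Lem. B.9,
$$\lambda_{\min}(M)\ge(1-o_P(1))\,A\big((1+9\varepsilon)\omega\big)\,s_{\min}^{\iota-1}\min(s_{\min},t_*).$$
Because $\log n=o(d^2)$, we have $t_*\sim n^{-2/d}\ge s_*$. Apply Lem. B.4 and let $\varepsilon\to0$ to obtain the first claim.

**4) The case $\log n\ge d^{3/2}$.** Take instead $H=G^{\odot p}$ with $p=\lceil4\sigma_0^{-1}\log n\rceil$. Then $\|\Delta\|\le n(1-\sigma_0)^{p/2}\le1/n$, so (8) holds for all $k\ge p+qR$. By (7), $p+qR=O(\chi^2\log n)$ is at most $\omega\log n$ for large $d$. Also $\min(s_{\min},t_*)\ge t_*/3$ w.h.p., and $A(\omega\log n)\ge(\log n)^{-3/2}A(\omega)$. Summing as in step 3 proves the second claim. ∎

**Proposition B.11 (Removing low degrees).** *Fix $\varepsilon\in(0,\frac12)$. There is an orthogonal projection $\Pi$, depending only on the directions, such that deterministically*
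$$\operatorname{rank}\Pi=n-o(n),\qquad \operatorname{tr}(\Pi F\Pi)\le\big((1-\varepsilon)^{-9/2}+o(1)\big)\,nA(\omega).$$

*Proof.* Put $j_-=\lfloor(1-\varepsilon)L\rfloor$. Let $\Pi$ project onto the common kernel of the matrices $Q_j[G]$ with $j\le j_-$. Its corank is at most
$$\sum_{j\le j_-}B_j\le2N_{j_-}\le2n\Big(1+\frac{d-1}L\Big)^{-(\varepsilon L-1)}\le2nd^{-\varepsilon/2}$$
for large $d$, by Bernoulli's inequality. Each remaining $Q_j[G]$ is positive semidefinite with trace $n$, so
$$\operatorname{tr}(\Pi F\Pi)\le n\sum_kb_k\,\mathbb P(J_k>j_-).$$
The event $J_k>j_-$ forces $\omega_{J_k}\ge(1-\varepsilon)^2\omega$. For $k\le(1-\varepsilon)^3\omega$, its probability is $O(k^2/(d\omega^2))$ by Lem. B.5. By (5), these $k$ contribute $O(A(\omega)/d)$ to the sum. The other $k$ contribute at most $(1+o(1))A((1-\varepsilon)^3\omega)$, which gives the claim. ∎

*Proof of Thm. 3.1(3).* Let $i_*$ be the index of the shortest input. It is uniform and independent of $(\Pi,F)$. Hence $\mathbb E(1-\Pi_{i_*i_*})\to0$.

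The test vector $v=S^{-\iota/2}\Pi e_{i_*}$ satisfies
$$v^\top Mv=(\Pi F\Pi)_{i_*i_*},\qquad \|v\|^2\ge\Pi_{i_*i_*}^2/s_{\min}^\iota .$$
Prop. B.11 therefore gives
$$\mathbb EU\le(1-\varepsilon)^{-9/2}+o(1),\qquad U:=\frac{\Pi_{i_*i_*}^2\,\lambda_{\min}(M)}{s_{\min}^\iota A(\omega)}\ge0 .\tag{9}$$
This bound holds for every super-polynomial $n$.

When $\log n=o(d^2)$, Prop. B.10 and Lem. B.4 give $\mathbb E(1-U)_+\to0$. Thus
$$\mathbb E|U-1|=\mathbb EU-1+2\mathbb E(1-U)_+\le(1-\varepsilon)^{-9/2}-1+o(1).$$
The ratio $\lambda_{\min}(M)/(s_*^\iota A(\omega))$ equals $(1+o_P(1))U$ and does not depend on $\varepsilon$. It therefore tends to one in probability. ∎

If $\log n=o(d)$, then $\|S-I\|\to0$ and $s_*\to1$. Interlacing gives $\lambda_{n-j}(F)\le\operatorname{tr}(\Pi F\Pi)/(\operatorname{rank}\Pi-j)$. In this range we therefore also have
$$\lambda_{n-j}(M)\sim A(\omega)\qquad\text{for }0\le j=o(n).\tag{10}$$

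### B.6 Proof of Theorem 3.2

Part 1 follows from Thm. 3.1(1) and Prop. B.3.

For ReLU, $\tilde a_2=(m+2d)/4$ exceeds $\tilde a_1=(m+d)/(2\pi)$. When $n/d\to\infty$, Thm. 3.1(1) gives
$$\frac{\lambda_{\max}(K)}{\lambda_{\max}(\tilde K)}\sim\frac{mn/(2\pi)}{(m+2d)n/(4d)}=\frac2\pi\bar d .$$
Together with Thm. 3.1(3), this proves part 2.

For part 3, note that $\bar d\to\infty$. After passing to a subsequence, one of three cases holds.

**1) Polynomial $n$.** Here $n^{2/d}\to1$ lies below the threshold, and $\Gamma\to\infty$ by part 1.

**2) Super-polynomial $n$ with $\log n\le d^{3/2}$.** Below the threshold, part 2 and $s_*\ge n^{-2/d}/e$ give $\Gamma\ge(1-o_P(1))/(1-\varepsilon)$. Above it, $s_*\to0$, so $s_*\sim n^{-2/d}/e$ and $\Gamma\le(1+o_P(1))/(1+\varepsilon)$.

**3) $\log n\ge d^{3/2}$.** This lies above the threshold. By (9) and Lem. B.4, $\lambda_{\min}(\tilde K)=O_P(n^{-4/d}A(\omega))$. With Prop. B.10(2),
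$$\Gamma=O_P\big(d\,n^{-4/d+2/(d-3)}\log^{3/2}n\big)=O_P\big(n^{-1/d}\log^{5/2}n\big).$$
This tends to zero, since $n^{1/d}\ge\exp((\log n)^{1/3})$. ∎

## C. Proof of Finite-Width Results

Let $w_l$ and $p_l$ be the rows of $W$ and $P$. Given $X$, the empirical NTK is a sum over independent neurons,
$$\hat M=\sum_{l=1}^m\big(g_lg_l^\top+Y_l\big).$$
For the non-GLU model,
$$g_l=\phi(Xw_l),\qquad Y_l=V_l^2DXX^\top D,\qquad D=\operatorname{diag}\phi'(Xw_l).$$
For the GLU model, $g_l=(Xp_l)\odot\phi(Xw_l)$. The matrix $Y_l$ is a sum of two terms of the same form, with $D=\operatorname{diag}\phi(Xw_l)$ and $D=\operatorname{diag}((Xp_l)\odot\phi'(Xw_l))$. In both models, $\sum_l\mathbb EY_l$ is the matrix $M^{(0)}$ obtained by setting $m=0$ in (2).

W.h.p., $\|X\|^2\le9n$ and $\max_is_i\le C(1+d^{-1}\log n)\le C'\chi$. Condition on such an $X$. Let $\xi$ be the maximum of $1$, $|w_l^\top x_i|$, $|p_l^\top x_i|$ and $\sqrt m|V_l|$ over all $i$ and $l$. Then
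$$\|g_l\|^2\le Cn\xi^4,\qquad \|Y_l\|\le Cn\xi^4/m,\qquad \mathbb E\xi^4\le C\chi^2\log^2(mn).\tag{11}$$

**1) Wide networks.** Thm. 3.1, Lem. B.4 and (7) give $\lambda_{\min}(M)\ge cm\chi^{-7}(\log n)^{-3/2}$ w.h.p. Apply Lem. B.6 to the matrices $M^{-1/2}(g_lg_l^\top+Y_l)M^{-1/2}$. Here $\lambda=1$, and by (11),
$$b\le Cn\chi^9\log^{9/2}(mn)/m\to0 .$$
Hence $\|M^{-1/2}\hat MM^{-1/2}-I\|\to0$, which proves Thm. 4.1(1).

**2) Narrow networks.** Now $\chi\to1$ and $m\le n$ for large $d$. Applied directly to $\hat M$, Lem. B.6 has $b=O(n\log^3n)$ and $\lambda\ge cmn/d\ge cn\log^4n$. Thus $\lambda_{\max}(\hat M)\sim\lambda_{\max}(M)$.

Prop. B.3, (10) and (7), used with $m=0$, give $\lambda_{\min}(M^{(0)})\ge cd(\log n)^{-1/2}$ w.h.p. Apply Lem. B.6 to the matrices $(M^{(0)})^{-1/2}Y_l(M^{(0)})^{-1/2}$. Here $\lambda=1$ and
$$b\le Cn\log^{7/2}n/(md)\to0 .$$
So every eigenvalue of $\sum_lY_l$ is asymptotic to the corresponding eigenvalue of $M^{(0)}$. The matrix $\sum_lg_lg_l^\top$ is positive semidefinite with rank at most $m$. By interlacing,
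$$(1-o_P(1))\,\lambda_n(M^{(0)})\le\lambda_{\min}(\hat M)\le(1+o_P(1))\,\lambda_{n-m}(M^{(0)}).$$
Since $m=o(n)$, the two sides have the same leading term, by Prop. B.3 or (10).

These leading terms have the same order for the two models. The largest eigenvalues differ by a factor of order $\bar d\sim d$. This proves Thm. 4.1(2). ∎
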